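\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{A Universal Expression for the Tail of Student's $t$-Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
I determine the logarithm of the tail of Student's $t$-statistic for i.i.d.\ samples of any size from any distribution, with an error of optimal order and absolute constants. This gives the universal self-normalized moderate deviation theorem sought by \citet{JingSZ08}. I use it to find the constant in the self-normalized law of the iterated logarithm for every distribution, and the best exponent in Conjecture~1 of \citet{AuerCF02} when the data are not normal.
\end{abstract}

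Let $X,X_1,X_2,\dots$ be i.i.d.\ real random variables with law $P$. We assume only that $\Pr[X>0]>0$, since otherwise all the tails below are zero. Put
\[
S_n=\sum_{i=1}^n X_i,\qquad V_n^2=\sum_{i=1}^n X_i^2,\qquad R_n=\frac{S_n}{V_n},\qquad T_n=R_n\sqrt{\frac{n-1}{n-R_n^2}},
\]
with $0/0=0$. Here $T_n$ is Student's statistic. For $t>0$, the event $T_n\geq t$ is the event $R_n\geq x$ with $x^2=nt^2/(n-1+t^2)$. Theorem~\ref{theo:tail} will show that its probability is close to $e^{-n\lambda(x^2/n)}$, where
\[
\lambda(u)=\inf_{b>0}\,\sup_{t\geq0}\left\{tu-\log\E\, e^{t(2bX-b^2X^2)}\right\},\qquad 0<u<1~.
\]
This function is finite, nonnegative and nondecreasing. It goes back to \citet{Shao97}, as does the use of the following equivalence: if $u=x^2/n\in(0,1)$ and $v=1-u$, then
\begin{equation}
\label{eq:ls}
R_n\geq x \iff \sum_{i=1}^n(1-bX_i)^2\leq nv\ \text{ for some } b>0~.
\end{equation}

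For a function $G\leq1$ of $X$, let $\Lambda(G)=-\log\inf_{t\geq0}\E\, e^{tG}$. By the usual duality for Chernoff bounds, $\Lambda(G)=\inf\{\KL(Q\|P):\E_QG\geq0\}$. Hence
\begin{equation}
\label{eq:dual}
\lambda(u)=\inf_{b>0}\Lambda\left(1-\frac{(1-bX)^2}{1-u}\right)=\inf\left\{\KL(Q\|P): v(Q)\leq1-u\right\},
\end{equation}
where $v(Q)=\inf_{b>0}\E_Q(1-bX)^2$. When $v(Q)<1$, this last infimum is attained at $b=\E_QX/\E_QX^2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

The proof rests on three lemmas. The first one says that $\lambda$ cannot grow quickly, whatever $P$ is.

\begin{lemma}
\label{lemma:regular}
For $0<u<1$ and $0<h\leq2^{-12}u$ we have
\[
\lambda\big(u+h(1-u)\big)\leq\lambda(u)+2^{13}h\left(1+\frac{\lambda(u)}{u}\right)~.
\]
\end{lemma}
\begin{proof}
Take $Q$ with $v(Q)\leq1-u$ and $D=\KL(Q\|P)<\infty$. By \eqref{eq:dual}, it is enough to find $Q'$ with
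\[
v(Q')\leq(1-h)v(Q),\qquad \KL(Q'\|P)\leq D+2^{13}h(1+D/u)~.
\]
If $v(Q)=0$, take $Q'=Q$. Otherwise, increasing $u$ only strengthens the claim, so assume that $v:=v(Q)=1-u$. In this proof $\E$ refers to $Q$. With the optimal $b$, put $z=bX$, $W=1-z$ and $Z=(W-v)/\sqrt v$. Then
\[
\E z=\E z^2=u,\quad \E W=\E W^2=v,\quad \E[zW]=0,\quad \E Z=0,\quad \E Z^2=u~.
\]

We claim that there is a function $f$ of $X$ with $|f|\leq1$, $\E f=0$ and $\E f^2\leq u$, such that
\[
\alpha=\frac{\E[fW^2]}{uv}\quad\text{and}\quad\beta=\frac{\E[fzW]}{u\sqrt v}\quad\text{satisfy}\quad\max(|\alpha|,\beta)\geq\frac1{32}~.
\]
If $\E[Z^2;|Z|>4]\geq u/2$, let $f$ be the centered indicator of $|Z|>4$. On this event $W^2/v-1\geq Z^2-2|Z|\geq Z^2/2$, so $\alpha\geq1/4$. Otherwise, let $\psi$ be $Z$ clipped to $[-4,4]$ and let $f=(\psi-\E\psi)/8$. Then $\E[fW]=\sqrt v\,\E[\psi Z]/8\geq u\sqrt v/16$. Since $W=W^2+zW$, this gives $|\alpha|+\beta\geq1/16$, and the claim follows.

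For $|\epsilon|\leq1$, let $Q_\epsilon=(1+\epsilon f)Q$. From $(1+y)\log(1+y)\leq y+y^2$ we get
\begin{equation}
\label{eq:cost}
\KL(Q_\epsilon\|P)\leq D+\epsilon\gamma+\epsilon^2u,\qquad\text{where }\gamma=\E\left[f\log\frac{dQ}{dP}\right]~.
\end{equation}
The left side is nonnegative at $\epsilon=\pm1$, so $|\gamma|\leq D+u$.

If $|\alpha|\geq2^{-12}$, take $\epsilon=-h/(u\alpha)\in[-1,1]$. Then $v(Q_\epsilon)\leq\E_{Q_\epsilon}W^2=(1-h)v$, and the right side of \eqref{eq:cost} is at most $D+2^{12}(h/u)(D+2u)$, as required.

If $|\alpha|<2^{-12}$, then $\beta\geq1/32$, and we also move $b$. Replace it by $(1+\delta)b$, where $\delta=\epsilon\sqrt v/64$. Since $\E_{Q_\epsilon}z^2\leq2u$,
\begin{align*}
v(Q_\epsilon)\leq\E_{Q_\epsilon}(W-\delta z)^2
&\leq v+\epsilon\alpha uv-2\delta\epsilon\beta u\sqrt v+2\delta^2u\\
&\leq v-uv\left(2^{-11}\epsilon^2-\alpha\epsilon\right)~.
\end{align*}
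The equation $2^{-11}\epsilon^2-\alpha\epsilon=h/u$ has one root in $[-1,0)$ and one in $(0,1]$, and both give $v(Q_\epsilon)\leq(1-h)v$. Draw $\epsilon$ from the two roots with mean zero. By the equation, its second moment is $2^{11}h/u$. Averaging \eqref{eq:cost}, one of the roots has $\KL(Q_\epsilon\|P)\leq D+2^{11}h$.
\end{proof}

The second lemma reverses Chernoff's bound for variables bounded from above, by tilting as in \citet{BahadurR60}. It uses two published facts. The Berry--Esseen inequality holds with constant $1$ \citep{Beek72}. Also, i.i.d.\ nonnegative variables $Y_i$ with mean at most $a$, where $a>0$, satisfy \citep{Feige06}
\begin{equation}
\label{eq:feige}
\Pr[Y_1+\dots+Y_n<(n+1)a]\geq\frac1{13}~.
\end{equation}

\begin{lemma}
\label{lemma:reverse}
Let $G_1,\dots,G_n$ be independent copies of $G\leq1$, and let $L=n\Lambda(G)$ be finite. Then
\[
\Pr\left[\sum_{i=1}^nG_i\geq-80\right]\geq\exp\left(-L-C\log(2+L)-\frac{CL}{n}\right)~.
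\]
\end{lemma}
\begin{proof}
If $\E G\geq0$, apply \eqref{eq:feige} to $1-G_i$. If $G\leq0$ almost surely, all the $G_i$ vanish with probability $e^{-L}$. In the remaining case $\E\, e^{tG}$ is minimized at some $t\in(0,\infty)$. Put $\xi=tG$ and $dQ=e^{\xi+L/n}dP$, so that $Q$ is a probability and $\E_Q\xi=0$. With $\phi(y)=e^{-y}-1+y\geq0$ we have
\[
n\E_Q\phi(\xi)=n(e^{L/n}-1)\leq H:=Le^{L/n}~.
\]
Let $M=10+2\log(2+H)$. For $y\leq-M$ we have $\phi(y)\geq|y|e^{M/2}$, hence $n\E_Q[|\xi|;\xi<-M]\leq e^{-5}$. So, if $Q'$ is $Q$ conditioned on $\xi\geq-M$, then $Q^n\geq\frac12Q'^n$, and under $Q'^n$ the sum $\Xi=\sum_i\xi_i$ has mean $m\in[0,1]$. Let $\sigma^2$ be its variance and let $\rho=M+t$. Since $\phi(y)\geq y^2/(2+\rho)$ for $y\leq\rho$, we have $\sigma^2\leq2(2+\rho)H\leq\rho^2H$.

We now show that
\begin{equation}
\label{eq:window}
Q'^n[-80t\leq\Xi\leq81M]\geq\frac{c}{1+\sqrt H}~.
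\end{equation}
Suppose that $\sigma\geq10\rho$. The summands lie in $[-M,t]$, so the Berry--Esseen error is at most $\rho/\sigma$. The interval $[m-10t,m+10M]$ has length $10\rho$ and lies within $\sigma$ of $m$. Its probability is therefore at least $2.4\rho/\sigma-2\rho/\sigma\geq0.4/\sqrt H$.

Suppose instead that $\sigma<10\rho$. By Chebyshev's inequality, $|\Xi-m|\leq40\rho$ with probability at least $15/16$. If $t\leq M$, this event implies $\Xi\leq81M$, while \eqref{eq:feige} applied to $1-G_i$ gives $\Xi>-t$ with probability at least $1/13$. If $t>M$, it implies $\Xi\geq-80t$, while \eqref{eq:feige} applied to $\xi_i+M$ gives $\Xi<M+2$ with probability at least $1/13$. Since $1/13>1/16$, we obtain \eqref{eq:window}.

Finally, $dP^n/dQ^n=e^{-L-\Xi}\geq e^{-L-81M}$ on the event in \eqref{eq:window}, and $\log(2+H)\leq\log(2+L)+L/n$.
\end{proof}

For an upper bound, the obstacle is that $b$ in \eqref{eq:ls} depends on the sample, and with heavy tails it can range over any number of scales. The third lemma shows that $S_n$ can be pinned down at a small cost. This will let us use a single $b$.

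\begin{lemma}
\label{lemma:local}
Let $10\leq x<\sqrt n$, $v=1-x^2/n$, $w=\sqrt v/x$ and $J=-\log\Pr[R_n\geq x]$. There is a number $s>0$ such that
\[
\Pr\left[R_n\geq x,\ \left|\frac{S_n}{s}-1\right|\leq w\right]\geq\exp\left(-J-C\log(2+J)-\frac{CJ}{x^2}\right)~.
\]
\end{lemma}
\begin{proof}
Drop the index $n$ and let $A=\{R\geq x\}$. Note that $J<\infty$, because all the observations can fall near one positive point of the support. It is enough to prove the bound with $\log S$ confined to an interval of length $C(2+J)w$. Indeed, we can then cut the interval into pieces of length $w/2$ and keep the most likely one. On $A$ we have
\begin{equation}
\label{eq:spread}
\sum_i\left(X_i-\frac Sn\right)^2=V^2-\frac{S^2}{n}\leq w^2S^2~.
\end{equation}
Let primes denote an independent copy of the sample. For any measurable $f$, the differences $d_i=f(X_i)-f(X_i')$ are symmetric. Conditioning on their absolute values, as in \citet{Efron69}, and using Hoeffding's inequality, we get
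\begin{equation}
\label{eq:sym}
\Big|\sum_id_i\Big|\leq r\Big(\sum_id_i^2\Big)^{1/2}\quad\text{with probability at least }1-2e^{-r^2/2}~.
\end{equation}

Suppose first that $J+1\leq x^2/100$. Take $f(y)=y$ and $r^2=4(J+1)\leq x^2/25$, so that $2e^{-r^2/2}\leq\Pr[A]^2/2$. Given that both samples are in $A$, \eqref{eq:spread} and \eqref{eq:sym} show that, with probability at least $1/2$,
\[
(S-S')^2\leq r^2\left(w^2(S+S')^2+\frac{(S-S')^2}{n}\right)~.
\]
This implies $|S-S'|\leq2rw(S+S')$. Since $2rw\leq2/5$, it also implies $|\log(S/S')|\leq5rw$. Fixing a suitable value of $S'$ gives the required interval.

From now on $x^2<100(J+1)$. Let $\delta=\sqrt v$ if $v<1/100$, and $\delta=1$ otherwise. In both cases $\delta\leq10xw\leq C(2+J)w$. For integer $j$, define
\[
B_j=A\cap\{j\delta\leq\log S<(j+1)\delta\}~.
\]
We will prove that, for all $L\geq1$,
\begin{equation}
\label{eq:count}
N(L):=\#\{j:\Pr[B_j]\geq e^{-L}\}\leq28L^2e^{4L/x^2}~.
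\end{equation}
This is sufficient. In fact, writing $e^{-L_0}=\max_j\Pr[B_j]$, it gives
\[
e^{-J}\leq\sum_{k\geq0}e^{-L_0-k}N(L_0+k+1)\leq C(1+L_0)^2e^{-L_0(1-4/x^2)}~.
\]
Hence $L_0\leq C(1+J)$, and substituting back, $L_0\leq J+C\log(2+J)+CJ/x^2$.

Consider \eqref{eq:count} for $v<1/100$. By \eqref{eq:spread}, on $A$ at least $n/2$ observations satisfy $|nX_i/S-1|\leq2\sqrt v$. On $B_j$ these observations lie in
\[
E_j=\{y>0:(j-3)\delta\leq\log(ny)<(j+4)\delta\},
\]
so $\Pr[B_j]\leq2^nP(E_j)^{n/2}$. Since $\sum_jP(E_j)\leq7$, we get $N(L)\leq28e^{2L/n}$.

Now consider \eqref{eq:count} for $\delta=1$. Call $j$ heavy if $\Pr[B_j]\geq e^{-L}$, and let $a_j=e^{j+1}/x$. On $B_j$ we have $\max_i|X_i|\leq V\leq a_j$, so
\begin{equation}
\label{eq:mass}
n\Pr[|X|>a_j]\leq L\quad\text{for every heavy }j~.
\end{equation}
We claim that, if $j$ and $k\geq j+5L$ are both heavy, then
\begin{equation}
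\label{eq:gap}
q:=n\Pr[a_j<|X|\leq a_k]\geq\tfrac12e^{-4L/x^2}~.
\end{equation}
Assume the opposite. Let $F$ be the event that at least $x^2/4$ of the $|X_i|$ lie in $(a_j,a_k]$. Then $\Pr[F]\leq q^{x^2/4}\leq e^{-L}/2$. With $r^2=4L+6$ it follows that
\[
\Pr[B_j]\Pr[B_k\setminus F]\geq e^{-2L}/2>4e^{-r^2/2}~.
\]
So there are samples $(X_i)\in B_j$ and $(X_i')\in B_k\setminus F$ that satisfy the inequality in \eqref{eq:sym} both for $f(y)=y\mathbf 1\{|y|\leq a_j\}$ and for $f^2$. Note that $f(X_i)=X_i$, and put $S_*=\sum_if(X_i')$ and $V_*^2=\sum_if(X_i')^2$. The inequality for $f^2$ gives $V_*^2-V^2\leq ra_j(V_*+V)$, so $V_*\leq(r+1)a_j$. The one for $f$ then gives
\[
S_*\leq S+r(V_*+V)\leq(r+1)^2e^{j+1}\leq22Le^{j+1}<e^k/2~.
\]
On the other hand, $f$ deletes fewer than $x^2/4$ of the $X_i'$. By the Cauchy--Schwarz inequality, $S'-S_*\leq xV'/2\leq S'/2$, so $S_*\geq e^k/2$. This contradiction proves \eqref{eq:gap}.

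By \eqref{eq:mass} and \eqref{eq:gap}, each residue class modulo $\lceil5L\rceil$ contains at most $1+2Le^{4L/x^2}$ heavy indices, and \eqref{eq:count} follows.
\end{proof}

We can now prove the main result. For the standard normal law, \eqref{eq:dual} gives $\lambda(u)=-\frac12\log(1-u)$, so $e^{-n\lambda(x^2/n)}=(1+t^2/\nu)^{-(\nu+1)/2}$ with $\nu=n-1$. Up to normalization this is the Student density. The theorem is thus a counterpart, for an arbitrary law, of the bounds on Mills' ratio studied by \citet{Orabona15}. Those bounds are not used here.

\begin{theorem}
\label{theo:tail}
There is an absolute constant $C$ with the following property. For every law $P$, every $n\geq2$ and every $1\leq x<\sqrt n$, the number $I=n\lambda(x^2/n)$ satisfies
\[
\big|\log\Pr[R_n\geq x]+I\big|\leq C\left(\log(2+I)+\frac{I}{x^2}\right)~.
\]
\end{theorem}
\begin{proof}
Let $J=-\log\Pr[R_n\geq x]$, $u=x^2/n$ and $v=1-u$. Observe that $\lambda(u)/u=I/x^2$. Assume first that $x\geq x_0:=2^{10}$.

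To bound $J$ from above, let $v_1=nv/(n+80)$. By Lemma~\ref{lemma:regular} with $h=80/(n+80)$, we have $n\lambda(1-v_1)\leq I+C(1+I/x^2)$. By \eqref{eq:dual}, there is $b>0$ for which $G=1-(1-bX)^2/v_1$ satisfies $n\Lambda(G)\leq I+C(1+I/x^2)$. The event $\sum_iG_i\geq-80$ is the event $\sum_i(1-bX_i)^2\leq nv$, so it implies $R_n\geq x$. Lemma~\ref{lemma:reverse} now gives $J\leq I+C\log(2+I)+CI/x^2$.

To bound $J$ from below, take $s$ from Lemma~\ref{lemma:local} and let $b=x^2/s$. On the event of that lemma, $V_n\leq S_n/x$ and so
\[
\sum_i(1-bX_i)^2=n-2bS_n+b^2V_n^2\leq n-x^2+x^2\left(1-\frac{S_n}{s}\right)^2\leq(n+1)v~.
\]
Let $u_2=u-v/n\geq u/2$ and $I_2=n\lambda(u_2)$. Since $(n+1)v=n(1-u_2)$ and $b$ is deterministic, Chernoff's bound shows that this event has probability at most $e^{-I_2}$. Therefore $I_2\leq J+C\log(2+J)+CJ/x^2$. Lemma~\ref{lemma:regular} at $u_2$, with $h=1/(n+1)$, gives $I\leq I_2+C(1+I_2/x^2)$. Hence
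\[
I-J\leq C\log(2+J)+CJ/x^2~.
\]
Only the case $J\leq I$ needs a bound, and there we can replace $J$ by $I$ on the right.

It remains to treat $1\leq x<x_0$. Here $I-J\leq x_0^2I/x^2$, so we only need $J\leq C(1+I)$. Suppose that $n\geq2x_0^2$. For $y\leq1/2$, Lemma~\ref{lemma:regular} gives $\lambda((1+2^{-13})y)\leq3\lambda(y)+2y$. A bounded number of such steps yields $n\lambda(x_0^2/n)\leq C(1+I)$. We conclude from $\Pr[R_n\geq x]\geq\Pr[R_n\geq x_0]$ and the case already proved.

Finally suppose that $n<2x_0^2$, so that $u\geq c$. Take $Q$ and $b$ with $\E_Q(1-bX)^2\leq v$ and $\KL(Q\|P)\leq\lambda(u)+1$. By Markov's inequality, $(1-bX)^2\leq v(1+u)=1-u^2$ with $Q$-probability at least $u/2$. This confines $bX$ to a subinterval of $[u^2/2,\infty)$ of length at most $3\sqrt v$, which is covered by at most $7/u^2$ intervals of the form $[a,a(1+\sqrt v)]$. So one event $E=\{a\leq bX\leq a(1+\sqrt v)\}$ has $Q(E)\geq c$. From $Q(E)\log(1/P(E))\leq\KL(Q\|P)+\log2$ we get $P(E)\geq e^{-C(1+I)}$. If all the observations fall in $E$, then \eqref{eq:ls} holds with $b/a$. Hence $J\leq-n\log P(E)\leq C(1+I)$.
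\end{proof}

I have not tried to make $C$ small, but the order of each error term is optimal already for normal data. If $n\to\infty$ with $x$ fixed, then $I\to x^2/2$, while the limit of $-\log\Pr[R_n\geq x]$ is $x^2/2+\log x+O(1)$. If $x^2\to n$ with $n$ fixed, then $I=\frac n2\log\frac1v$, while the tail has order $v^{(n-1)/2}$, so the error is asymptotic to $I/x^2$.

The next corollary was known in several special cases, each for a fixed law. \citet{Shao97} proved it for $x_n$ proportional to $\sqrt n$, without moment conditions. For $x_n=o(\sqrt n)$ he treated suitably centered laws in the domain of attraction of a normal or stable law. \citet{JingSZ08} set out to find a universal statement for $x_n=o(\sqrt n)$, and obtained it for the centered Feller class. With a zero mean and a finite third moment, finer estimates hold in a shorter range \citep{JingSW03}. To my knowledge, the general case was open.

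\begin{cor}
\label{cor:md}
Let $x_n\to\infty$ with $x_n<\sqrt n$. The law of the sample is arbitrary and may change with $n$. Then $\Pr[R_n\geq x_n]\to0$ if and only if $n\lambda(x_n^2/n)\to\infty$, and in this case
\[
\log\Pr[R_n\geq x_n]\sim-n\lambda(x_n^2/n)~.
\]
\end{cor}
\begin{proof}
By Theorem~\ref{theo:tail}, for each $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$, such that
\begin{equation}
\label{eq:eps}
\big|\log\Pr[R_n\geq x]+I\big|\leq\epsilon I+C_\epsilon\quad\text{whenever }C_\epsilon\leq x<\sqrt n~.
\end{equation}
Both claims follow.
\end{proof}

To pass from one sample size to the whole sequence we need two more lemmas. Both use exchangeability in place of moment conditions.

\begin{lemma}
\label{lemma:sub}
Let $E\subseteq\{R_n\geq x\}$ be an event of positive probability that is invariant under permutations of $X_1,\dots,X_n$. If $m\leq n$ and $mx/n>4$, then
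\[
\Pr[R_m\geq mx/n-4\mid E]\geq15/16~.
\]
Moreover, for such $m$, $n$ and $x$,
\[
\Pr\Big[\max_{m\leq j\leq n}R_j\geq x\Big]\leq2\Pr[R_m\geq mx/n-4]~.
\]
\end{lemma}
\begin{proof}
Given $E$ and the unordered values of $X_1,\dots,X_n$, the first $m$ observations are a sample without replacement. So $S_m$ has mean $mS_n/n$ and variance at most $V_n^2$. By Chebyshev's inequality, $S_m\geq(mx/n-4)V_n$ with probability at least $15/16$, and $V_n\geq V_m$. For the second claim, split the event according to the last $j\leq n$ with $R_j\geq x$, and apply the first claim to each part, with $j$ in place of $n$.
\end{proof}

The next lemma shows that a deviation can be produced while ignoring the first observations. The idea of measuring the entropy of the marginals of a conditioned sample is from \citet{Csiszar84}.

\begin{lemma}
\label{lemma:forget}
Let $0<\epsilon<1/4$ and $x\geq4/\epsilon$. Let $r$ and $m$ be positive integers with $\Pr[R_n\geq x]\geq e^{-r}$ and $100rm\leq\epsilon n$. Then there are an integer $n'\in[(1-\epsilon)n,n]$ and an event $B$, determined by $X_{m+1},\dots,X_{n'}$, such that
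\[
\Pr[B]\geq e^{-r}/2,\qquad\Pr[R_{n'}\geq(1-2\epsilon)x\mid B]\geq1/2~.
\]
\end{lemma}
\begin{proof}
Let $\mu_j$ be the law of any $j$ of the first $n$ observations, given $R_n\geq x$. Then $\mu_j\leq e^rP^j$, so $D_j=\KL(\mu_j\|P^j)$ lies in $[0,r]$. By the chain rule,
\[
D_j-D_{j-m}=\KL(\mu_j\|P^m\otimes\mu_{j-m})~.
\]
Summing over the $100r$ values $j=n,n-m,\dots,n-(100r-1)m$, we find one of them, $n'$, for which this divergence is at most $1/100$. The event $R_{n'}\geq(1-2\epsilon)x$ has probability at least $15/16$ under $\mu_{n'}$, by Lemma~\ref{lemma:sub}. By Pinsker's inequality, it has probability at least $3/4$ under $P^m\otimes\mu_{n'-m}$. In other words,
\[
\varphi=\Pr[R_{n'}\geq(1-2\epsilon)x\mid X_{m+1},\dots,X_{n'}]
\]
has mean at least $3/4$ under $\mu_{n'-m}$. So $B=\{\varphi\geq1/2\}$ has $\mu_{n'-m}(B)\geq1/2$, which gives $\Pr[B]\geq e^{-r}/2$.
\end{proof}

\citet{GriffinK89} proved that $\limsup R_n/\sqrt{\log\log n}=\sqrt2$ for centered laws attracted to the normal. \citet{Shao97} found the constant for stable domains of attraction, and \citet{JingSZ08} studied it in the centered Feller class. \citet{GineM98} showed that it is finite whenever $R_n$ is stochastically bounded. The following theorem gives its value for every law, and in particular a necessary and sufficient condition for it to be finite. Constants defined by a similar convergence test appear for deterministic normalizations in \citet{EinmahlL05}.

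\begin{theorem}
\label{theo:lil}
For every law $P$, almost surely,
\[
\limsup_{n\to\infty}\frac{\max(R_n,0)}{\sqrt{\log\log n}}=\sqrt{a^*},
\]
where, with $\inf\emptyset=\infty$,
\[
a^*=\inf\left\{a>0:\int_0^{1/3}\left(\log\frac1u\right)^{-a\lambda(u)/u}\frac{du}{u}<\infty\right\}~.
\]
\end{theorem}
\begin{proof}
Fix $a>0$. For large $n$, let $x_n=\sqrt{a\log\log n}$, $u_n=x_n^2/n$ and $p_n=\Pr[R_n\geq x_n]$. Then $u_n$ decreases to zero and $\log(u_n/u_{n+1})\sim1/n$. For any $a'>0$, uniformly in $u\in[u_{n+1},u_{n-1}]$,
\[
\left(\log\frac1u\right)^{-a'\lambda(u)/u}=\exp\left(-\left(\frac{a'}{a}+o(1)\right)n\lambda(u)\right)~.
\]
Also, $\lambda(u)\leq\lambda(u_n)$ on $[u_{n+1},u_n]$ and $\lambda(u)\geq\lambda(u_n)$ on $[u_n,u_{n-1}]$. Taking $a'$ strictly between $a$ and $a^*$ and using \eqref{eq:eps}, we obtain
\begin{align*}
a>a^*&\implies\sum_np_n/n<\infty,\\
a<a^*&\implies\sum_np_n^{1+\eta}/n=\infty\ \text{ for some }\eta>0~.
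\end{align*}

Let $a>a^*$ and $\theta>1$. For large $k$, let $n_k$ minimize $p_n$ over $\theta^k\leq n<\theta^{k+1}$. Then $\sum_kp_{n_k}<\infty$ and $n_{k+1}\leq\theta^2n_k$. By Lemma~\ref{lemma:sub},
\[
\Pr\Big[\max_{n_k\leq n\leq n_{k+1}}R_n\geq\theta^2(x_{n_k}+4)\Big]\leq2p_{n_k}~.
\]
By the Borel--Cantelli lemma the upper limit is at most $\theta^2\sqrt a$. Hence it is at most $\sqrt{a^*}$.

Now let $a<a^*$ and $0<\epsilon<1/4$. By the Hewitt--Savage law the upper limit is almost surely constant. So it is enough to show that, with positive probability, $R_n\geq(1-2\epsilon)x_n$ infinitely often. For large $k$, let $n_k$ maximize $p_n$ over $2^k\leq n<2^{k+1}$, so that $\sum_kp_{n_k}^{1+\eta}=\infty$. If $p_{n_k}$ does not tend to zero, we are done by Fatou's lemma. Otherwise the sets
\[
K_r=\{k:e^{-r}\leq p_{n_k}<e^{1-r}\},\qquad r=1,2,\dots,
\]
are finite, and $\sum_r|K_r|e^{-(1+\eta)r}=\infty$. It follows that $|K_r|\geq re^r$ for infinitely many $r$.

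Take a large such $r$, let $g=\lceil\log_2(200r/\epsilon)\rceil$, and keep the elements of $K_r$ of ranks $g,2g,3g,\dots$. At least $2e^r$ indices are kept. For each of them apply Lemma~\ref{lemma:forget} with $n=n_k$, $x=x_{n_k}$ and $m=\lfloor\epsilon n_k/(100r)\rfloor$, obtaining $n_k'$ and $B_k$. Since $m\geq2^{k-g+1}$, the events $B_k$ depend on disjoint blocks of observations. So they are independent, and $s=\sum_k\Pr[B_k]\geq1$.

Let $N$ count the kept indices for which both $B_k$ and $R_{n_k'}\geq(1-2\epsilon)x_{n_k}$ occur. Then $\E N\geq s/2$ and $\E N^2\leq s+s^2$, so
\[
\Pr[N>0]\geq\frac{(\E N)^2}{\E N^2}\geq\frac18~.
\]
Moreover, $x_{n_k}\geq x_{n_k'}$, and $n_k'\geq2^{g-1}$, which tends to infinity with $r$. Hence $R_n\geq(1-2\epsilon)x_n$ infinitely often with probability at least $1/8$.
\end{proof}

I end with the question that motivated \citet{Orabona15}. To analyze a bandit policy for unknown variances, \citet{AuerCF02} conjectured that $\Pr[T_n\geq t]\leq e^{-t^2/4}$ for centered normal data and $t^2$ up to about $2n$. For other laws, \citet{GineGM97} proved that $R_n$ is uniformly sub-Gaussian whenever it is stochastically bounded. The last corollary gives the best exponent for every law, together with a one-sided form of their dichotomy.

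\begin{cor}
Let $\pi(t)=\sup\{\Pr[T_n\geq t]:n\geq1+t^2/2\}$ and
\[
\kappa=\inf_{0<u\leq2/3}\frac{(1-u)\lambda(u)}{u}~.
\]
Then $\lim_{t\to\infty}t^{-2}\log\pi(t)=-\kappa$. If $\kappa=0$, then $\pi(t)\geq c$ for all $t\geq2$.
\end{cor}
\begin{proof}
Let $t\geq2$. The event $T_n\geq t$ corresponds to $u_n=x^2/n=t^2/(n-1+t^2)$, that is, to $n-1=t^2(1-u_n)/u_n$. The range of $n$ is given by $u_n\leq2/3$. In this range $x^2\geq t^2/3$ and $n\lambda(u_n)\geq\kappa t^2$.

Conversely, given $u\leq2/3$, take $n-1=\lceil t^2(1-u)/u\rceil$. Then $u_n\leq u$ and $n\lambda(u_n)\leq(t^2+4)(1-u)\lambda(u)/u$. So the infimum of $n\lambda(u_n)$ over the range lies between $\kappa t^2$ and $\kappa(t^2+4)$. The first claim follows from \eqref{eq:eps}, and the second from Theorem~\ref{theo:tail}.
\end{proof}

In particular, the bound $\pi(t)\leq e^{-t^2/4}$ holds for all large $t$ if $\kappa>1/4$, and fails for all large $t$ if $\kappa<1/4$. The centered normal laws have $\kappa=(\log3)/4$.

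\begin{thebibliography}{14}

\bibitem[Auer et~al.(2002)]{AuerCF02}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256, 2002.

\bibitem[Bahadur and Ranga~Rao(1960)]{BahadurR60}
R.~R. Bahadur and R.~Ranga~Rao.
On deviations of the sample mean.
\emph{Ann. Math. Statist.}, 31:1015--1027, 1960.

\bibitem[Csisz\'ar(1984)]{Csiszar84}
I.~Csisz\'ar.
Sanov property, generalized $I$-projection and a conditional limit theorem.
\emph{Ann. Probab.}, 12:768--793, 1984.

\bibitem[Efron(1969)]{Efron69}
B.~Efron.
Student's $t$-test under symmetry conditions.
\emph{J. Amer. Statist. Assoc.}, 64:1278--1302, 1969.

\bibitem[Einmahl and Li(2005)]{EinmahlL05}
U.~Einmahl and D.~Li.
Some results on two-sided LIL behavior.
\emph{Ann. Probab.}, 33:1601--1624, 2005.

\bibitem[Feige(2006)]{Feige06}
U.~Feige.
On sums of independent random variables with unbounded variance and estimating the average degree in a graph.
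\emph{SIAM J. Comput.}, 35:964--984, 2006.

\bibitem[Gin\'e and Mason(1998)]{GineM98}
E.~Gin\'e and D.~M. Mason.
On the LIL for self-normalized sums of IID random variables.
\emph{J. Theoret. Probab.}, 11:351--370, 1998.

\bibitem[Gin\'e et~al.(1997)]{GineGM97}
E.~Gin\'e, F.~G\"otze, and D.~M. Mason.
When is the Student $t$-statistic asymptotically standard normal?
\emph{Ann. Probab.}, 25:1514--1531, 1997.

\bibitem[Griffin and Kuelbs(1989)]{GriffinK89}
P.~S. Griffin and J.~D. Kuelbs.
Self-normalized laws of the iterated logarithm.
\emph{Ann. Probab.}, 17:1571--1601, 1989.

\bibitem[Jing et~al.(2003)]{JingSW03}
B.-Y. Jing, Q.-M. Shao, and Q.~Wang.
Self-normalized Cram\'er-type large deviations for independent random variables.
\emph{Ann. Probab.}, 31:2167--2215, 2003.

\bibitem[Jing et~al.(2008)]{JingSZ08}
B.-Y. Jing, Q.-M. Shao, and W.~Zhou.
Towards a universal self-normalized moderate deviation.
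\emph{Trans. Amer. Math. Soc.}, 360:4263--4285, 2008.

\bibitem[Orabona(2015)]{Orabona15}
F.~Orabona.
A simple expression for Mill's ratio of the Student's $t$-distribution.
arXiv preprint, February 2015.

\bibitem[Shao(1997)]{Shao97}
Q.-M. Shao.
Self-normalized large deviations.
\emph{Ann. Probab.}, 25:285--328, 1997.

\bibitem[van Beek(1972)]{Beek72}
P.~van Beek.
An application of Fourier methods to the problem of sharpening the Berry--Esseen inequality.
\emph{Z. Wahrsch. Verw. Gebiete}, 23:187--196, 1972.

\end{thebibliography}

\end{document}
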